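# Deterministic Connectivity on Graphs of Diameter d Takes Ω(min{d, log log n}) CRCW PRAM Steps with Near-Linearly Many Processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du et al. state that their deterministic *Contour* algorithm finds connected components in $O(\log d_{max})$ iterations of $O(m)$ work each, where $d_{max}$ is the largest diameter of a component. We prove that no deterministic CRCW PRAM algorithm with priority or minimum writes has such a guarantee.

With $P\ge 2n$ processors, deciding whether a graph with $n$ vertices and $2n\le m\le n^{3/2}$ edges is connected takes $\Omega(\min\{d,\log\log_{P/n}n\})$ steps, even under the promise that *every* component has diameter at most $d$. The bound is unconditional. It allows unlimited memory, word size and local computation, and it holds when the input is given as sorted adjacency arrays.

Thus, on sparse graphs with $d\le\log\log n$ and linearly many processors, plain label propagation is an optimal deterministic algorithm. We also locate the work per step at which the situation changes. On sparse graphs, every deterministic step bound that depends on $d$ alone is $\Omega(d)$ with $n^{1+o(1)}$ processors, while $n^{1+\varepsilon}$ processors give $O(\log d)$ steps for every fixed $\varepsilon>0$.

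**Index Terms:** connected components, graph diameter, parallel algorithm, CRCW PRAM, lower bound

## I. Introduction

Many large graphs are sparse and have components of small diameter. For such graphs one would like a connectivity algorithm that does linear work in each parallel step and whose number of steps grows slowly with the largest component diameter $d_{max}$. Three families of algorithms approach this goal.

The first is label propagation. It is deterministic, does $O(m+n)$ work per step, and finishes in $O(d_{max})$ steps.

The second adds hooking and pointer jumping [2], [3]. It finishes in $O(\log n)$ steps on every graph, but this bound does not improve when the diameter is small.

The third alternates neighborhood expansion with contraction [4]–[7]. It reaches $O(\log d_{max}+\log\log_{m/n}n)$ steps, using either randomization or the stronger massively parallel computation (MPC) model. Whether the additive term can be removed deterministically has been raised as an open question for MPC [8].

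The *Contour* algorithm of Du, Alvarado Rodriguez, Li, Dindoost and Bader [1] aims to combine the advantages of all three. It is deterministic, it uses only reads and concurrent minimum writes, and it is stated to converge in $O(\log d_{max})$ iterations. We ask whether *any* deterministic algorithm built from these operations can do this with near-linear work per step. The answer is no: no bound $o(d_{max})$ is possible.

The main difficulty is the diameter promise. It is not enough to hide one short path among misleading edges, because every vertex used to hide the path must itself be close to its whole component. Our adversary gives each vertex a short route to one of two hubs, while preventing the algorithm from noticing whether the hubs are connected.

The contributions of this work are the following.

1. We prove an unconditional lower bound of $\Omega(\min\{d,\log\log_{P/n}n\})$ steps for deciding connectivity when $d_{max}\le d$ (Theorem 1). It holds for deterministic CRCW PRAMs with $P\ge2n$ processors and priority or minimum writes, for all $2n\le m\le n^{3/2}$. The earlier unconditional bounds that we know for this model are at most logarithmic in $d$.
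2. With $P=\Theta(n)$, $m=2n$ and $d\le\log\log n$, the deterministic complexity is $\Theta(d)$. The convergence theorem of [1] is false, and no other fixed-order operator can repair it.
3. For every fixed $\varepsilon>0$, a deterministic algorithm with $O((m+n)n^\varepsilon)$ processors does achieve $O(\log d)$ steps (Theorem 2). So the restriction to near-linear work cannot be dropped.

The lower bound is not claimed for randomized algorithms, for machines that add concurrent writes, or for MPC.

## II. The Adversary

### A. Problem Description

Logarithms are to base 2. A machine has $P$ processors and arbitrarily many memory cells. A *location* is a processor or a cell, and its state comes from an arbitrary set. Steps are of two kinds, in a fixed order. An ordinary PRAM step is one of each.

- In a *read step*, each processor selects a cell as a function of its state. Its new state is a function of its old state and the content of that cell.
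- In a *write step*, each processor sends at most one message to one cell, as a function of its state. Messages come from a totally ordered set. The new content of a cell that receives messages is a function of its old content and the least message received.

All these functions are arbitrary total functions. They may depend on the location, the step number, $n$, $m$ and $d$. The model contains the COMMON, ARBITRARY and PRIORITY PRAMs, minimum-combining writes, and the conditional assignment of [1].

The input is a simple graph. It is stored in cells as sorted adjacency arrays with offsets and cross pointers, together with the sorted edge list. Initially each cell holds at most one entry of these arrays, and the processors know nothing about the graph.

The machine *decides connectivity for diameter $d$ in $T$ steps* if, on every graph with $n$ vertices, $m$ edges and $d_{max}\le d$, a fixed output cell tells after $T$ steps whether the graph is connected. A component labeling gives this answer in $O(1)$ further steps, so our bound also applies to labeling.

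Throughout this section, $n$ exceeds a sufficiently large absolute constant, $2n\le m\le n^{3/2}$, and $P\ge n$. Put $s_0=\lceil (P/n)\log n\rceil$, and let $T\ge0$ be an integer with

$$55^{T+1}\log s_0\le\tfrac13\log n. \tag{1}$$

Define

$$s_t=s_0^{11^t},\quad \delta=s_{T+1},\quad b_t=\delta^{5^t},\quad N=\Big\lfloor\frac{n-2}{2\delta+1}\Big\rfloor,\quad \alpha=\frac1{10(T+2)}.$$

By (1), $T\le\log\log n$, $b_{T+1}\le n^{1/3}$ and $\delta\le n^{1/15}$. Since $s_0\ge\log n$, it follows that

$$\frac n3\le\delta N\le\frac n2,\quad P\le s_0\delta N,\quad b_{T+1}\le\sqrt N,\quad \frac{T+1}{s_0}\le\frac\alpha2. \tag{2}$$

### B. Links, Frames and Layouts

Fix $N$ *core* vertices and two disjoint sets $F_0^0,F_0^1$ of $\lceil\alpha N\rceil$ core vertices each.

**Definition 1 (Link).** A *link* is a pair $(i,\{u,v\})$, where $1\le i\le\delta$ and $u\ne v$ are core vertices, its *ends*. It occupies the *ports* $(u,i)$ and $(v,i)$. A set $R$ of links is *legal* if no port is occupied twice. For legal $R$, let $\pi_i(u)=v$ if $(i,\{u,v\})\in R$, and let $\pi_i(u)=u$ if the port $(u,i)$ is unoccupied.

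A legal set $R$ describes a graph $G(R)$ as follows.

- Each port $(u,i)$ has two further vertices $y_{u,i}$ and $z_{u,i}$, both adjacent to $u$. In addition, $y_{u,i}$ is adjacent to $z_{\pi_i(u),i}$.
- There are two *hubs* $h_0,h_1$, and $h_j$ is adjacent to all of $F_0^j$.
- Leaves attached to $h_0$ bring the number of vertices to $n$.
- Fixed edges inside $F_0^0$ bring the number of edges to $m$.

The last item is possible because the other edges number at most $2n$, independently of $R$, and $|F_0^0|\ge n^{0.9}$. Each link of $R$ gives a path of length 3 between its ends. We write "on $R$" for "on input $G(R)$".

Number the $y$'s after all core vertices, hubs and leaves, and number the $z$'s last. All degrees are independent of $R$. Since $\pi_i$ is an involution, the adjacency arrays of $y_{u,i}$ and $z_{u,i}$ depend only on $\pi_i(u)$. Hence each input cell depends on at most one port, and each port affects $O(1)$ input cells.

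The next definition records what the machine can know.

**Definition 2 (Frame).** A *frame at time $t$ of width $s$* consists of a set $R$ of fixed links, a disjoint set $U$ of available links, a reflexive and symmetric *conflict* relation on $U$, and a set $K(x)\subseteq U$ for each location $x$. A subset of $U$ is *independent* if no two distinct members conflict. We require:

- **(F1)** $R\cup I$ is legal for every independent $I$.
- **(F2)** The links in $K(x)$ conflict pairwise. For independent $I$, the state of $x$ after $t$ steps on $R\cup I$ is determined by $I\cap K(x)$.
- **(F3)** Each link of $U$ conflicts with at most $sN$ links and lies in at most $s$ of the sets $K(x)$.

In particular, $|K(x)|\le sN$, and $|I\cap K(x)|\le1$ for independent $I$.

The last definition records the shape of the graph.

**Definition 3 (Layout).** A *layout of rank $t\le T+1$* for $(R,U)$ consists of:

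- a partition of the core vertices into *side* 0, *side* 1 and some *groups*;
- *contours* $F_0^j,\dots,F_t^j$ contained in side $j$, for $j=0,1$;
- a set $W$ of *waiting* vertices contained in the union of the groups.

Put $A=W\cup F_t^0\cup F_t^1$. We require:

- **(L1)** Each link of $R$ has both ends in the same part. Each group has at most $b_t$ vertices. No link of $U$ has both ends in the same group.
- **(L2)** For $1\le\tau\le t$, each vertex of $F_\tau^j$ has a link of $R$ to $F_{\tau-1}^j$. Every core vertex has a path of at most $t$ links of $R$ to $W$ or to a contour.
- **(L3)** For each $v\in A$, at most $t\delta N/s_0$ of the links between $v$ and $A\setminus\{v\}$ are missing from $U$.
- **(L4)** $|F_t^j|\ge\alpha N$ for $j=0,1$. If $t\le T$, then $|W|\ge(1-5\alpha(t+1))N$. If $t=T+1$, then $W=\emptyset$.

For $t\le T$ this gives $|W|\ge N/2$. We write $U[W]$ for the set of links of $U$ with both ends in $W$. By (L3) and (2), if $v\in A$ and $S\subseteq A\setminus\{v\}$ has at least $\alpha N$ vertices, then

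$$U\text{ has at least }\alpha\delta N/2\ge s_T^{10}N\text{ links between }v\text{ and }S. \tag{3}$$

### C. Adversary Description

After step $t$, the adversary holds a frame of width $s_t$ and a layout of rank $t$. To handle the next step it fixes three kinds of links.

*Decoys* control concurrent writes. If many available links would cause a message to be sent to one cell, the adversary fixes one whose message is among the least. Most of the others then become irrelevant to that cell. Decoys merge groups, so they must be placed in a way that keeps the groups small.

*Rescue links* protect the diameter. The machine may concentrate its processors on a few vertices and make their links unusable. Before this takes effect, each such vertex is linked to a vertex that has been spared.

*Contour links* attach a small share of the waiting vertices to the two newest contours. These vertices form the next two contours.

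After one further stage, every vertex is within distance $O(T)$ of a hub. The adversary can then join the two sides without affecting the output.

Randomness appears below only in existence proofs for the adversary's choices.

### D. Time Complexity Analysis

We first show that groups can be merged into small classes that contain a fair share of many prescribed sets of links.

**Lemma 1 (Group Merging).** Suppose each group has at most $b=b_t$ vertices, where $t\le T$. Let $\mathcal Y$ be a family of at most $n^3$ sets of links, each link joining two different groups. There are a number $\nu\in[b^4,2b^4)$ and a merging of the groups into *classes* of at most $2\nu$ vertices with the following property. For $Y\in\mathcal Y$, let $Y^\circ$ consist of the links of $Y$ with both ends in one class. Then, for every $x\ge1$,

$$|Y|\ge xN\ \Rightarrow\ |Y^\circ|\ge x\nu/2,\qquad |Y|\le xN\ \Rightarrow\ |Y^\circ|\le2x\nu.$$

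*Proof.* Choose an integer $r$ with $\nu=N/2^r\in[b^4,2b^4)$. Start with all groups in one class, and split every class in two, $r$ times. For one splitting, give each group $i$ an independent uniform sign $\xi_i$ and split by sign.

Suppose $|Y^\circ|=a$ before the splitting, with $w_{ij}\le\delta b^2\le b^3$ of these links between groups $i$ and $j$. Afterwards the count is $a'=(a+Z)/2$, where

$$Z=\sum_{i<j}w_{ij}\xi_i\xi_j,\qquad \|Z\|_2^2\le b^3a.$$

Similarly, a class with $a$ vertices splits into classes of sizes $a'=(a\pm Z)/2$, where $Z$ is linear in the signs and $\|Z\|_2^2\le ba$.

Bonami's inequality [17, Theorem 9.21] states that $\|Z\|_k\le(k-1)\|Z\|_2$ for $k\ge2$ and every polynomial $Z$ of degree at most 2 in independent uniform signs. With $k=4\log n$, Markov's inequality gives $\Pr[|Z|>2k\|Z\|_2]\le n^{-4}$. So some choice of signs gives $|a'-a/2|\le k\sqrt{b^3a}$ for all sets and classes at once. This implies

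$$\big|\sqrt{a'}-\sqrt{a/2}\big|\le k\sqrt{2b^3}.$$

Each later splitting divides this error by $\sqrt2$. Hence a count that starts at $a_0$ ends at a value $a_r$ with

$$\big|\sqrt{a_r}-\sqrt{a_0\nu/N}\big|\le5kb^{3/2}\le\sqrt\nu/4,$$

where we used $b\ge\delta\ge\log^{11}n$. All claims follow, since $(3/4)^2\ge1/2$ and $(5/4)^2\le2$. ∎

The next lemma chooses all three kinds of links.

**Lemma 2 (Layout Extension).** Let $t\le T$ and $s=s_t$. Suppose we have a frame of width $s$, a layout of rank $t$, and the following data:

- a set $B\subseteq U$ of *banned* links with $|B|\le\delta N^2/s^3$;
- for each $g\in U$, a set $X(g)\subseteq U$ containing all links that conflict with $g$, such that $X(g)$ and $X^{-1}(g)=\{f:g\in X(f)\}$ each have at most $s^6N$ links;
- an indexed family of *targets*, each a subset of $U[W]$ of size $s^9N$, with each link in at most $s$ targets.

Then there are an independent set $D\subseteq U$ meeting every target and a set

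$$U'\subseteq U[W]\setminus\Big(B\cup\bigcup_{g\in D}X(g)\Big)$$

such that $(R\cup D,U')$ has a layout of rank $t+1$.

*Proof.* **Step 1: rescue targets.** Call $v\in W$ *doomed* if it is an end of more than $\delta N/(2s)$ banned links. There are at most $4N/s^2\le\alpha N$ doomed vertices. Let $W'$ be the rest of $W$. Since $\alpha\le1/20$, we have $|W'|\ge4\alpha N$.

For each doomed $v$, add a target consisting of $s^9N$ links of $U$ between $v$ and $W'$. These exist by (3). Each link now lies in at most $2s$ targets, so there are at most $2s|U|/(s^9N)\le n/2$ targets.

**Step 2: the new partition.** By (L1), every link of $U[W]$ joins different groups. Apply Lemma 1 to the targets and to all sets $X(g)\cap U[W]$ and $X^{-1}(g)\cap U[W]$. Each class has at most $4b_t^4\le b_{t+1}\le\sqrt N$ vertices.

Move whole classes to side 0 until they have brought at least $\alpha N$ vertices of $W'$. This brings at most $2\alpha N$ such vertices. Then do the same for side 1. If $t=T$, also move all remaining classes to side 0.

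Let $F_{t+1}^j$ be the set of vertices of $W'$ moved to side $j$. The unmoved classes are the new groups, and the unmoved vertices of $W'$ are the new waiting vertices. Condition (L4) holds, since for $t<T$ the waiting set loses at most $5\alpha N$ vertices.

**Step 3: requests.** We will choose one link from each of the following *requests*.

- Each target $Y$ gives the request $Y^\circ$, of size at least $s^9\nu/2$.
- Each $v\in F_{t+1}^j$ gives a request of $s^9N$ links of $U$ between $v$ and $F_t^j$. These exist by (3).

A link lies in at most $2s$ requests of the first kind and at most one of the second kind. Let $Z$ be any of the sets $X(g)$ or $X^{-1}(g)$. Then $|Z|\le s^6N$ and $|(Z\cap U[W])^\circ|\le2s^6\nu$. Therefore, with $Q$ ranging over the requests,

$$\max_Q\frac{|Z\cap Q|}{|Q|}\le\frac4{s^3},\qquad \sum_Q\frac{|Z\cap Q|}{|Q|}\le 2s\cdot\frac4{s^3}+\frac1{s^3}\le\frac9{s^2}. \tag{4}$$

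**Step 4: choosing the links.** Call a link *excluded* if it lies in $X(g)$ for some link $g$ chosen so far. We *monitor* every request and, for each $v\in W$, the set of all $\delta(N-1)$ links with end $v$. There are at most $n$ monitored sets.

Process the requests in a fixed order, choosing from each a uniformly random link that is not excluded. Declare failure and stop as soon as more than a $1/(4s)$ fraction of some monitored set is excluded.

Fix a monitored set $M$ and put $\ell(g)=|X(g)\cap M|/|M|$. Then $\ell(g)\le4/s^3$. For requests this is (4), and for the other monitored sets it follows from $\delta\ge s^{11}$. Exchanging sums and using (4) again gives

$$\sum_Q\frac1{|Q|}\sum_{g\in Q}\ell(g)=\frac1{|M|}\sum_{f\in M\cap U}\sum_Q\frac{|X^{-1}(f)\cap Q|}{|Q|}\le\frac9{s^2}.$$

Let $L$ be the sum of $\ell(g)$ over the chosen links. It bounds the excluded fraction of $M$. Put $\theta=s^3/4$, so that $\theta\ell(g)\le1$.

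When $Q$ is processed, each of its links is chosen with conditional probability at most $2/|Q|$. Since $e^x\le1+2x$ on $[0,1]$, this choice multiplies $e^{\theta L}$ by a factor whose conditional expectation is at most

$$1+\frac{4\theta}{|Q|}\sum_{g\in Q}\ell(g).$$

Thus $\mathbb E\,e^{\theta L}\le e^{9s}$. As $s\ge\log n$,

$$\Pr[L>1/(4s)]\le e^{9s-s^2/16}<1/n.$$

By a union bound, some run does not fail. Let $D$ be its set of chosen links. It meets every request. It is independent, because $X(g)$ contains every link that conflicts with $g$.

**Step 5: checking the layout.** Let $U'$ consist of the links of $U$ that are neither banned nor excluded and whose ends lie in $W'$ and in different classes.

Each link of $D$ lies inside a class or joins $F_{t+1}^j$ to $F_t^j$. Together with the bound on class sizes, this gives (L1).

The requests of the second kind give the first part of (L2). Every formerly waiting vertex is still waiting, lies on a new contour, or is doomed and has a link of $D$ to $W'$. This gives the second part.

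The new set $A$ is $W'$. A vertex of $W'$ loses at most

$$\frac{\delta N}{2s}+\frac{\delta N}{4s}+\delta\sqrt N\le\frac{\delta N}{s_0}$$

further links to $W'$. The three terms count banned links, excluded links and links inside its class. This gives (L3). ∎

If $I\subseteq U'$ is independent, then so is $D\cup I$. In the next two lemmas the new frame has fixed set $R'=R\cup D$ and available set $U'$, and it keeps all old conflicts within $U'$. Condition (F1) is therefore automatic, and the old frame describes the first $t$ steps on $R'\cup I$.

**Lemma 3 (Read Step).** Let $t<T$. Suppose there are a frame at time $t$ of width $s=s_t$ and a layout of rank $t$ for it. If step $t+1$ is a read step, then there are a frame at time $t+1$ of width $s_{t+1}$ and a layout of rank $t+1$ for it.

*Proof.* Let $c_p$ be the cell that processor $p$ reads in this step on $R$. For $g\in K(p)$, let $c_{p,g}$ be the cell that it reads on $R\cup\{g\}$. Define

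$$H(g)=\bigcup_{p:\,g\in K(p)}K(c_{p,g}),\qquad \rho(f)=|\{p:f\in K(c_p)\}|,$$

and $H^{-1}(f)=\{g:f\in H(g)\}$. By (F3), $|H(g)|\le s^2N$. With (2), this gives

$$\sum_f\rho(f)\le PsN\le s^2\delta N^2,\qquad \sum_f|H^{-1}(f)|\le s^2\delta N^3.$$

Ban $f$ if $\rho(f)>2s^5$ or $|H^{-1}(f)|>2s^5N$. Then $|B|\le\delta N^2/s^3$.

Let $X(g)$ consist of $H(g)\setminus B$ and the links that conflict with $g$. Both $X(g)$ and $X^{-1}(g)$ have at most $sN+2s^5N\le s^6N$ links. Apply Lemma 2 with no targets. The resulting set $U'$ is disjoint from $H(g)$ for every $g\in D$.

For cells $c$ and processors $p$, put

$$K'(c)=K(c)\cap U',\qquad K'(p)=(K(p)\cup K(c_p))\cap U'.$$

Two links of $U'$ now conflict if they did before, if one lies in the set $H$ of the other, or if they lie in a common $K'(p)$.

No link of $U'$ is banned. So each lies in at most $s+2s^5\le3s^5$ of the new sets, and each conflicts with at most

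$$sN+s^2N+2s^5N+3s^5\cdot2sN\le s^{11}N$$

links. This proves (F3).

For (F2), let $I$ be independent in the new relation. Cells do not change in a read step. For a processor $p$, the set $I\cap K'(p)$ determines $(D\cup I)\cap K(p)$, and hence the old state of $p$. There are two cases.

(1) If $(D\cup I)\cap K(p)=\emptyset$, then $p$ reads $c_p$. The content of this cell is determined by $I\cap K(c_p)$, and hence by $I\cap K'(p)$.

(2) If $(D\cup I)\cap K(p)=\{g\}$, then $p$ reads $c_{p,g}$. The set $K(c_{p,g})\subseteq H(g)$ contains no link of $I\setminus\{g\}$. This follows from the choice of $U'$ if $g\in D$, and from the new conflicts if $g\in I$. So $p$ reads the same content as on $R'\cup\{g\}$.

In both cases, $I\cap K'(p)$ determines the new state of $p$. ∎

**Lemma 4 (Write Step).** Lemma 3 also holds if step $t+1$ is a write step.

*Proof.* For a cell $c$, let $S_c$ be the set of links $f\in U[W]$ such that, on $R\cup\{f\}$, some processor $p$ with $f\in K(p)$ sends a message to $c$ in this step. Let $\mu_c(f)$ be the least such message. Each link lies in at most $s$ of the sets $S_c$.

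If $|S_c|\le s^9N$, put $Y_c=S_c$. Otherwise let $Y_c$ consist of $s^9N$ links of $S_c$ with the least values of $\mu_c$, and make $Y_c$ a target. Apply Lemma 2 with these targets, with no banned links, and with $X(g)$ the set of links that conflict with $g$.

*Claim.* Let $I_0\subseteq I\subseteq U'$, where $I$ is independent in the old relation and $I\setminus I_0$ is disjoint from $Y_c$. Then every message that $c$ receives on $R'\cup I$ is at least as large as some message that it receives on $R'\cup I_0$.

To prove the claim, let $p$ be the sender. If $K(p)$ is disjoint from $I\setminus I_0$, then $p$ sends the same message on $R'\cup I_0$. Otherwise $K(p)$ contains some $f\in I\setminus I_0$, and $p$ acts as on $R\cup\{f\}$. Then $f\in S_c\setminus Y_c$, so $Y_c$ is a target and contains some $g\in D$. The message is at least $\mu_c(f)\ge\mu_c(g)$. Finally, $\mu_c(g)$ is sent to $c$ on $R'\cup I_0$, because every processor whose set contains $g$ acts there as on $R\cup\{g\}$. This proves the claim.

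Let $p_c$ be a processor that sends $c$ its least message on $R'$. For $f\in U'$, define $p_{c,f}$ in the same way on $R'\cup\{f\}$. If there is no message, read $K(p_c)$ or $K(p_{c,f})$ as the empty set. Put

$$K'(p)=K(p)\cap U',\qquad K'(c)=\big(K(c)\cup Y_c\cup K(p_c)\big)\cap U'.$$

Keep the old conflicts on $U'$ and add two kinds:

- (a) any two links in a common $K'(c)$ conflict;
- (b) each $f\in K'(c)$ conflicts with each $g\in K(p_{c,f})\cap U'$.

We check (F2). Processors do not change in a write step. Let $I$ be independent in the new relation, and put $I_0=I\cap K'(c)$, so that $|I_0|\le1$. The old content of $c$ is the same on $R'\cup I$ and on $R'\cup I_0$.

Suppose $c$ receives a message on $R'\cup I_0$, and let $p$ be the sender of the least one designated above. Then $K(p)$ is disjoint from $I\setminus I_0$. This follows from the definition of $K'(c)$ if $I_0=\emptyset$, and from (b) otherwise. So that message is also sent on $R'\cup I$. By the claim, $c$ receives the same least message on both inputs, or no message on either. Its new content therefore depends only on $I_0$.

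We check (F3). We have $|K'(c)|\le2s^9N$. A processor is $p_c$ for at most one cell, so each link lies in at most $3s$ of the new sets. Rule (a) thus gives a link at most $6s^{10}N$ conflicts. Rule (b) gives it at most $3s^2N$ conflicts in the role of $f$.

Now fix a link in the role of $g$. At most $s$ processors $p$ have $g\in K(p)$. Suppose such a processor is $p_{c,f}$, with $f\in K'(c)$. If $f\in K(p)$, the conflict is an old one. Otherwise $p$ acts on $R'\cup\{f\}$ as on $R'$. This determines $c$ and leaves at most $2s^9N$ choices of $f$.

In total, each link has at most $(s+6s^{10}+3s^2+2s^{10})N\le s^{11}N$ conflicts. ∎

**Theorem 1 (Diameter Lower Bound).** Let $n$ exceed a sufficiently large absolute constant, let $2n\le m\le n^{3/2}$, and let $P\ge n$. If a deterministic machine of Section II-A with $P$ processors decides connectivity for diameter $d$ in $T$ steps, then

$$T>\min\left\{\frac{d-27}{18},\ \ \log_{55}\left(\frac{\log n}{3\log\lceil (P/n)\log n\rceil}\right)-1\right\}.$$

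*Proof.* Suppose not. Then (1) holds and $18T+27\le d$.

Start with $R=\emptyset$ and with all links available. Let two links conflict if they share a port. For an input cell $c$ that depends on a port, let $K(c)$ be the set of links occupying that port. Let all other sets $K(x)$ be empty. This is a frame at time 0 of width $s_0$. For a layout of rank 0, let side $j$ be $F_0^j$, and let every other core vertex be waiting and form its own group.

Lemmas 3 and 4 give a frame at time $T$ of width $s_T$, with a layout of rank $T$. Apply Lemma 2 once more, with no banned links, no targets, and $X(g)$ the set of links that conflict with $g$. We obtain $R'=R\cup D$, a set $U'$, and a layout of rank $T+1$.

By (3), $U'$ has more than $s_TN$ links between $F_{T+1}^0$ and $F_{T+1}^1$. Choose one of them, $e$, outside the set $K$ of the output cell. Both $D$ and $D\cup\{e\}$ are independent. By (F2), the machine gives the same answer on $G(R')$ and on $G(R'\cup\{e\})$.

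We now compare these two graphs. In both, (L2) puts each contour vertex within distance $3(T+1)+1=3T+4$ of the hub of its side. No vertex is waiting, so each core vertex is within distance $6T+7$ of a hub. Hence every vertex is within distance $6T+8$ of a hub.

By (L1), the hubs lie in different components of $G(R')$. So this graph has exactly two components, each of diameter at most $12T+16$.

In $G(R'\cup\{e\})$, the hubs are at distance at most $2(3T+4)+3=6T+11$. So this graph is connected and has diameter at most $18T+27$.

Both graphs satisfy $d_{max}\le d$, and the machine is wrong on one of them. ∎

## III. Consequences and the Cost of Logarithmic Time

### A. Consequences for Minimum Mapping

For $P\ge2n$, Theorem 1 gives

$$T=\Omega\big(\min\{d,\ \log\log_{P/n}n\}\big) \tag{5}$$

as this minimum grows. Indeed, if $P/n\ge\log n$, then $\log s_0\le3\log(P/n)$. Otherwise the second term in Theorem 1 is $\Omega(\log\log n)$. With $O(m)$ processors, the second term of (5) has the order of the additive term $\log\log_{m/n}n$ in [5]–[7].

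We draw three conclusions for deterministic algorithms on graphs with $m=2n$.

*1) Label propagation is optimal for small diameters.* Fix $0<\gamma<1$ and let $n\le P\le n\,2^{(\log n)^{1-\gamma}}$. The lower bound is then $\Omega(\min\{d,\log\log n\})$. Label propagation, which is the order-one operator of [1], takes $O(d)$ steps. So the complexity is $\Theta(d)$ for $d\le\log\log n$.

*2) No bound in terms of the diameter alone is sublinear.* Suppose an algorithm uses $n^{1+o(1)}$ processors and takes at most $f(d)$ steps whenever $d_{max}\le d$. Fix $d$ and let $n$ grow. The second term in Theorem 1 tends to infinity, so $f(d)>(d-27)/18$.

*3) The convergence theorem of [1] does not hold.* A synchronous *Contour* iteration of any fixed order takes $O(1)$ steps on $m+n$ processors in our model. The algorithm therefore needs $\Omega(\min\{d,\log\log n\})$ iterations on some graphs with $d_{max}\le d$.

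The proof in [1] has a gap in its Diameter Convergence lemma. That lemma applies an analysis of an isolated path to a shortest path inside a larger graph. In the larger graph, labels can point off the path, so the analysis does not transfer. Our result concerns the worst case and does not bear on the measurements reported in [1].

### B. Logarithmic Time with More Processors

The following algorithm uses the expansion and contraction scheme of [4], hash tables as in [6], and pairwise independent leader selection in the spirit of [7]. We include it to show that the processor bound in the second conclusion above is sharp in the exponent.

**Theorem 2 (Processor Threshold).** For every fixed $\varepsilon>0$, a deterministic machine with minimum writes, $O(\log n)$-bit words and $O((m+n)n^\varepsilon)$ processors labels the components of every graph in $O(\log(d_{max}+2))$ steps. The constants depend on $\varepsilon$.

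*Proof.* Let $k$ be a large constant, let $q$ be a prime in $[n^{1/k},2n^{1/k}]$, and put $b=\lfloor q^{1/3}\rfloor$. We may assume that $n$ is large in terms of $k$. View vertex names as distinct polynomials of degree less than $k$ over $\mathbb F_q$. On any set of at most $b$ names, evaluation at $a$ is injective for all but at most $kb^2<q$ values of $a$.

*Tables.* In each round, each vertex has an initially empty table indexed by $\mathbb F_q^2$. To *offer* a name $w$ is to write it to all cells $(a,w(a))$. The name is *lost* if it then appears in none of them. If at most $b$ distinct names are offered, none is lost. If at least $b$ are offered, at least $b$ are kept.

The algorithm works in phases, each consisting of an expansion and a contraction.

*Expansion.* Let $S(v)$ be the set of names in the latest table of $v$. In round 0, offer $v$ its closed neighborhood. In each later round, offer it all of $S(w)$ for every $w\in S(v)\cup\{v\}$. Mark $v$ *full* for the rest of the phase if a name offered to it is lost, or if one of these vertices $w$ was already full.

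By induction, after round $j$ every full vertex has $|S(v)|\ge b$, and for every other vertex $S(v)$ is the ball of radius $2^j$. Stop after the first round $j\ge1$ in which every vertex that is still not full keeps its previous set. This takes $O(\log(d_{max}+2))$ rounds of $O(1)$ steps.

Each vertex that is not full now holds its entire component. Label such components by their least names and remove them. The $n'$ remaining vertices are all full.

*Contraction.* For a seed $(a,\beta,\gamma)\in\mathbb F_q^3$, call $w$ a *leader* if

$$\beta\,w(a)+\gamma\in\{0,\dots,\lceil q/\sqrt b\rceil-1\}.$$

A vertex $v$ *stays* if it is a leader or if $S(v)$ contains no leader.

For a uniform seed, a vertex is a leader with probability between $1/\sqrt b$ and $2/\sqrt b$. Fix $b$ names in $S(v)$. Evaluation at $a$ is injective on them except with probability at most $k/b$. For such an $a$, their leader events are pairwise independent. Chebyshev's inequality then bounds the probability that none is a leader by $1/\sqrt b$. So for some seed at most $4n'/\sqrt b$ vertices stay.

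We estimate the number of staying vertices for all seeds in parallel. By Ajtai's theorem [18], circuits of constant depth and size $q^{O(1)}$ estimate the number of ones among $q$ bits within a factor of 2. Use a $q$-ary tree of depth $k$ over the vertex names. Each node rounds its children's nonzero estimates to powers of two. For each of the $O(\log n)$ powers, it estimates how many children have that value and multiplies the two numbers. It returns the largest product. Each level takes $O(1)$ steps and loses a factor $O(\log n)$.

Choose the seed with the least estimate. Then at most $n'(\log n)^{O(k)}/\sqrt b\le n'/b^{1/3}$ vertices stay. Identify every other vertex with a leader in its set, and move its edges to that leader. This merges only vertices of the same component, and it increases no distance.

After $O(k)$ phases no vertex remains. Following the identifications labels the original vertices in $O(k)$ further steps. Every step uses $O((m+n)q^{C})$ processors for an absolute constant $C$, so it suffices to take $k\ge C/\varepsilon$. ∎

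## IV. Related Work

Liu and Tarjan [3] analyze simple deterministic minimum-labeling algorithms and point out errors in earlier analyses. They name $O(\log d)$ steps as a harder goal, and they prove an $\Omega(\log d)$ bound in a model where a process can contact only processes that it knows. Theorem 1 shows that this goal is unattainable deterministically on their minimum-combining PRAM with one processor per vertex and edge.

Andoni et al. [4] gave an $O(\log d\cdot\log\log_{m/n}n)$-round MPC algorithm. Behnezhad et al. [5] improved this to $O(\log d+\log\log_{m/n}n)$. Liu, Tarjan and Zhong [6] obtained the latter bound on a randomized CRCW PRAM with $O(m)$ processors, and Coy and Czumaj [7] obtained it deterministically in MPC. Balliu et al. [8] removed the additive term for forests in MPC. Farhadi, Liu and Shi [9] gave a randomized linear-work PRAM algorithm whose time depends on the spectral gap. The lower bounds in [5] and [7]–[9] are logarithmic in the diameter or inverse gap, and they assume the one-cycle versus two-cycles conjecture.

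Among unconditional results, Beame and Håstad [10] give $\Omega(\log n/\log\log n)$ steps when the diameter is unrestricted. For detecting a path of length $k$ between two given vertices, polynomial-size circuits need depth $\Omega(\log k)$ when $k\le\log\log n$ [11], and depth $\Omega(\log k/\log\log k)$ in general [12]. Bounds that allow arbitrary polynomial resources cannot exceed $O(\log d)$, because of repeated squaring. Theorem 1 is linear in $d$ over its range, and its promise constrains all pairs of connected vertices.

Our adversary builds on earlier ones. Keeping a conflict-free set of candidates goes back to Valiant [13]. Its use on PRAMs, where each processor is allowed to know one live input, is due to Fich, Meyer auf der Heide, Ragde and Wigderson [14]. Fixing inputs to settle heavily contested cells or gates appears in the work of Chaudhuri [15] and of Chaudhuri and Radhakrishnan [16]. Repeated halving, used in Lemma 1, is a standard device from discrepancy theory. The new part is the layout and its extension lemma. They place all forced edges inside small groups while giving every vertex a short route to a hub.

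## V. Conclusion

We showed that deterministic CRCW algorithms with priority or minimum writes and linearly many processors need $\Omega(\min\{d,\log\log n\})$ steps for connectivity on sparse graphs whose components have diameter at most $d$. For $d\le\log\log n$, no such algorithm improves on label propagation by more than a constant factor in the worst case. The logarithmic bound sought in [1] becomes possible with an extra factor $n^\varepsilon$ of work per step, and it is impossible with an extra factor $n^{o(1)}$.

We have not determined the deterministic complexity with linearly many processors when $d$ is much larger than $\log\log n$. Our adversary also tailors the graph to the algorithm's choices, so it gives no lower bound for randomized algorithms.
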